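# Cold-Start Control of Steerable Systems with $K$ Latent Regimes Takes $\Theta(\varepsilon^{-(3K-1)})$ Steps in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-aware planners infer a hidden, evolving context from a short block of observations, and identifiability theorems are used to justify short blocks. We determine how long the block must be for the agent to act well. We study finite, known models in which the context is an autonomous Markov chain, rewards are observed, and the controlled state can be steered to any target with probability bounded below. Suppose the chain has $K$ *regimes*, meaning a set of $K$ contexts to which it returns in bounded expected time. Then $O(\varepsilon^{-(3K-1)})$ steps suffice for an agent with no history to come within $\varepsilon$ per step of an oracle that knows the initial context. The constant depends only on the number of contexts and on the steering and return parameters. Switching between regimes may be arbitrarily slow, and no injectivity or filter stability is assumed.

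The exponent is attained for every $K$. This takes $K$ contexts if the controlled state is hidden, and $e^{O(K)}$ contexts if it is observed. The worst-case exponents are therefore $2,5,8,\dots$. The lower bound persists when the context posterior is identifiable from four observations.

## 1 Introduction

Acting under partial observability is hard largely because the useful past can be arbitrarily long. A common remedy attributes the hidden part of the environment to a latent context, such as wind, load or a user's goal, that evolves by itself (Xie et al., 2021; Liang et al., 2024). Feng et al. (2026) ask how few observations such an agent needs. Building on Hu and Shum (2012), they state that four consecutive observations identify the posterior of the context under injectivity and spectral conditions. They design their Ada-Diffuser planner around short temporal blocks.

Identifiability concerns the population law of a block. It does not say how much reward an agent can collect with one block of experience. For prediction, short blocks suffice however slowly the hidden state moves (Sharan et al., 2018). For control, the standard guarantees depend on rates of forgetting or mixing, which can degenerate when the context is persistent. *How many steps does an agent need to act nearly optimally under an evolving latent context, whatever the speeds at which that context changes?*

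We answer this question for finite, known models with observed rewards and a steerable controlled state. The agent starts a block with no history. We compare it with an oracle that is told the initial context and chooses the initial state.

**Contributions.**

1. With $K$ regimes, the loss per step in a block of length $n$ is $O(n^{-1/(3K-1)})$, uniformly over the rates of switching between regimes (Theorem 1). Repeating the block is nearly optimal among policies that use the whole history.
2. The exponent is optimal for every $K$, including in the state-observed model of Feng et al. (Theorem 2). Each extra regime multiplies the worst-case block length by order $\varepsilon^{-3}$. Qualitative identifiability does not reduce this cost.
3. The long-run average value can be computed to any accuracy throughout this class, even when the context chain is reducible. If all switching happens at one speed, in the sense of Corollary 3, the worst-case exponent is $5$.

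## 2 Background and Related Work

*I. Short memory under forgetting.* Finite-window policies are nearly optimal under detectability, filter stability or quantitative observability (Platzman, 1980; Kara and Yüksel, 2022; Golowich et al., 2023; Jordan and Kamgarpour, 2026). Li and Stoltz (2026) use a forgetting condition for bandits with latent dynamics. We assume no such condition. Sharan et al. (2018) also need none: windows of length $O(\log N/\varepsilon)$ predict any $N$-state hidden Markov model to average KL error $\varepsilon$. Theorem 2 shows that cold-start control has no such universal exponent.

*II. Long-run values.* The long-run value of a general POMDP cannot be approximated by any algorithm (Madani et al., 2003), although nearly optimal finite-memory policies exist (Chatterjee et al., 2022). Approximation is possible for ergodic blind models and for revealing models (Chatterjee et al., 2024; Asadi et al., 2026). Our block length is a version of the *horizon time* that Even-Dar et al. (2005) use as a parameter for connected POMDPs. We also borrow their use of random waiting as an approximate reset.

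*III. Stateful policies.* The closest work is that of Feige et al. (2014). In their *hidden bandit*, a player either stays on an unidentified arm or switches to a random one. For adversarial rewards they show that the regret lies between the orders $n/\log^{3/2}n$ and $n\log\log n/\log^{1/4}n$. Their lower bound adapts the multiscale process of Dekel et al. (2014). We take three ideas from them: guessing a reference policy's internal state, switching when rewards fall short, and looking for a favourable time scale. Our results give the exact polynomial rate when the environment is a Markov chain with $K$ regimes. To our knowledge this rate was not known for any $K\ge2$.

Our proofs also use a ladder-time count of the classical kind (Feller, 1971, Ch. XII), a merging of metastable states in the spirit of Freidlin and Wentzell (1984), and a masking device like that of Kilian (1988).

## 3 Latent Adaptation in POMDPs

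### 3.1 Latent Contextual POMDP with an Autonomous Context

Let $\mathcal S,\mathcal A,\mathcal Y,\mathcal C$ be finite sets of states, actions, observations and contexts, and put $N=|\mathcal C|$. At step $t=0,1,\dots$ the agent chooses $a_t$, and then

$$c_{t+1}\sim Q(c_t,\cdot),\qquad (s_{t+1},y_t)\sim P(\cdot\mid s_t,a_t,c_t,c_{t+1}).$$

The agent sees $y_t$ and receives $r_t=r(y_t)\in[0,1]$. It knows $P$, $Q$ and $r$. A policy chooses actions from earlier actions, earlier observations and a private random seed.

A model is **state-observed** if it has the form used by Feng et al. That is, $y_t=(s_{t+1},r_t)$, the next state is drawn given $(s_t,a_t,c_{t+1})$, and the reward is drawn with independent noise given $(s_t,a_t,c_t)$. Our results for these models also hold when the agent sees $s_0$.

Let $J_n^\pi(s,c)$ be the expected reward of $\pi$ over $n$ steps from $(s,c)$. Define

$$V_n(c)=\max_{s,\pi}J_n^\pi(s,c),\qquad \mathrm{Reg}_n=\min_\pi\max_{s,c}\big[V_n(c)-J_n^\pi(s,c)\big].$$

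The extrema are attained, because policies are mixtures of finitely many deterministic ones. The oracle value $V_n(c)$ bounds what any amount of earlier experience could earn in the block. The **minimal block length** is

$$n^*(\varepsilon)=\min\{n\ge1:\mathrm{Reg}_n\le\varepsilon n\}.$$

Given an initial law, write $g^*=\sup_\pi\liminf_{L}L^{-1}\mathbb E\sum_{t<L}r_t$ for the long-run value.

### 3.2 Near-Optimal Control with Minimal Blocks

**Assumption 1 (Steerability).** There are an integer $D\ge1$ and $p\in(0,1]$ with the following property. For each target $s^*$, some $D$-step policy gives $s_D=s^*$ with probability at least $p$, for every $s_0$ and every context sequence in $\mathcal C^{D+1}$.

> **Assumption justification.** This excludes traps, which can make the regret linear. It holds with $D=1$ if some action gives every next state positive probability. The agent need not know whether steering succeeded.

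For $U\subseteq\mathcal C$, let $H_U=\min\{t\ge1:c_t\in U\}$ and $\mathrm{hit}(U)=\max_c\mathbb E_cH_U$.

**Assumption 2 ($K$ regimes).** There are a set $U_0$ of $K$ contexts and an integer $\tau$ such that $\mathrm{hit}(U_0)\le\tau$.

> **Assumption justification.** Every chain satisfies this with $K=N$ and $\tau=1$. A smaller $K$ is available when part of the context is fast noise. Transitions between regimes are unrestricted and may even be absent.

**Theorem 1 (Sufficient block length).** *Under Assumptions 1 and 2, for every $n\ge1$,*

$$\frac{\mathrm{Reg}_n}{n}\le\frac{1020\,N^2}{\sqrt p}\left(\frac{\max\{D,\tau\}}{n}\right)^{1/(3K-1)}.$$

**Theorem 2 (Necessary block length).** *Let $K\ge1$ and $\kappa_K=48^{-2(K-1)}/(864K^2)$. For every integer $M\ge2$, each class below contains a model with*

$$\mathrm{Reg}_n\ge\kappa_K\,\frac nM\qquad\text{for all } n\le\kappa_KM^{3K-1}.$$

*(a) Models with exactly $K$ contexts and two actions, in which only the reward is observed, satisfying Assumption 1 with $D=1$ and $p=1/(K3^K)$.*

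*(b) State-observed models satisfying Assumptions 1 and 2 with $K$ regimes, $D=p=1$, and $N,\tau\le K^336^K$.*

*In both models there is an initial law, with stationary context, under which every policy falls short of $ng^*$ by at least the same amount in expectation.*

**Corollary 1 (Exact exponent).** *Fix $K,D,p$ and $N,\tau\ge K^336^K$. Over state-observed models with at most $N$ contexts that satisfy Assumptions 1 and 2,*

$$\sup n^*(\varepsilon)=\Theta\big(\varepsilon^{-(3K-1)}\big)\qquad(\varepsilon\to0).$$

*The same holds over all models with exactly $K$ contexts that satisfy Assumption 1, for fixed $D$ and $p\le1/(K3^K)$.*

**Identifiability does not shorten the block.** In either model of Theorem 2, add to $y_t$ a sensor that independently displays $c_t$ with probability $\delta$ and is otherwise blank. The law of four observations then determines their joint law with the four contexts, and hence the posterior. The sensor fires during $n$ steps with probability at most $n\delta$, so it lowers $\mathrm{Reg}_n$ by at most $n^2\delta$. For small $\delta>0$, the lower bound therefore loses at most a factor of two.

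**Corollary 2 (Long-run control).** *Let $\beta$ be the law of $c_0$, and let $\bar\beta=\lim_LL^{-1}\sum_{k<L}\beta Q^k$. Then*

$$\frac{\bar\beta V_n-\mathrm{Reg}_n}{n}\le g^*\le\frac{\bar\beta V_n}{n}.$$

*A policy that erases its history every $n$ steps earns at least the left side. Under Assumption 1 and for rational model data, $g^*$ is thus computable to any accuracy from a finite-horizon problem whose horizon does not depend on $Q$.*

**Corollary 3 (One switching speed).** *Suppose Assumption 1 holds and $Q=(1-\delta)I+\delta Q_1$, where some context $u$ has $\mathrm{hit}(\{u\})\le\tau$ under $Q_1$. Then $n^*(\varepsilon)=O(\varepsilon^{-5})$ uniformly in $\delta\in[0,1]$, with a constant depending only on $N,D,p,\tau$. The exponent $5$ cannot be lowered in general, even for $N=\tau=2$.*

All proofs are in Appendix B.

## 4 A Latent-Aware Controller without Identification

The controller never estimates the context. It guesses what the oracle would know and tests the guess against the rewards. For an integer $h\ge D$ and $\varepsilon\in(0,1]$, put

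$$\rho(h)=110N^2h/p,\qquad m(h)=\lceil\rho(h)/\varepsilon^2\rceil.$$

### 4.1 Stage 1: Guess and Verify within One Regime

The agent samples a state and a memory from a simulated oracle run. It waits a random time, steers towards the sampled state, and continues as the oracle would. It starts over when its reward falls behind a target rate. Wrong guesses cost little, and a correct guess occasionally stays ahead for a long time.

**Proposition 1.** *Suppose Assumption 1 holds and $\mathrm{hit}(\{u\})\le h$ for some context $u$. Write $\rho=\rho(h)$. There is $g\in[0,1]$ such that:*

*(i) $V_n(c)\le ng+5N\sqrt{n\rho}$ for all $n$ and $c$.*

*(ii) For each $\Delta\in(0,1]$, some policy satisfies, from every $(s,c)$ and for all $x\ge0$,*

$$\Pr\Big(\exists k:\ \sum_{t<k}r_t<k(g-\Delta)-(2x+1)\rho/\Delta\Big)\le e^{-x}.$$

### 4.2 Stage 2: Optimism across Separated Regimes

Call $U\subseteq\mathcal C$ **$(h,\varepsilon)$-separated** if $\mathrm{hit}(U)\le h$ and

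$$\Pr\nolimits_u\big(H_{U\setminus\{u\}}\le2m(h)\big)\le\varepsilon\qquad\text{for every }u\in U.$$

A block then typically sees only one regime. The agent runs the Stage 1 policies of all regimes, at several accuracies, in decreasing order of the rate they promise.

**Proposition 2.** *If Assumption 1 holds and some set is $(h,\varepsilon)$-separated, then $\mathrm{Reg}_n\le34N\varepsilon n$ for all $n\ge m(h)$.*

### 4.3 Stage 3: Choosing the Time Scale

**Proposition 3.** *If $\mathrm{hit}(U)\le h$ and $U$ is not $(h,\varepsilon)$-separated, then some $u\in U$ satisfies $\mathrm{hit}(U\setminus\{u\})\le4m(h)/\varepsilon$.*

Each removal multiplies the time scale by order $\varepsilon^{-3}$. There are at most $K-1$ removals, and the final block costs a further $\varepsilon^{-2}$. This gives the exponent $3(K-1)+2$.

## 5 Hard Environments

### 5.1 Construction

Fix $K$ and $M$, and let $T_i=2M^{3i}$ for $0\le i<K$. At each step $t$ draw independent Bernoulli$(1/T_i)$ signals: *rises* $\xi^+_{i,t}$ for $0\le i<K$, and *falls* $\xi^-_{i,t}$ for $1\le i<K$.

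For $c\in\{0,\dots,K-1\}$, define $F(c,\xi^-,\xi^+)$ in two moves:

1. Replace $c$ by $0$ if there is a fall at some level $i\ge c$.
2. Take the maximum of the result and all levels that have a rise.

The map $F$ is nondecreasing in $c$ and in $\xi^+$. The context follows $c_{t+1}=F(c_t,\xi^-_t,\xi^+_t)$.

The controlled state is a hidden *tracker*

$$z=(\theta,d)\in\mathcal Z=\{0,1/M,1\}^K\times\{0,\dots,K-1\},\qquad \theta=(\theta_0,\dots,\theta_{K-1}).$$

The tracker misses each level-$i$ rise independently with probability $\theta_i$. Let $\tilde\xi^+_t$ be the rises it does not miss. The reward, which is the only observation, is

$$r_t=\big(\min\{d_t,c_t\}+\tilde\xi^+_{0,t}\big)/K.$$

There are two actions:

- **Stay** keeps $\theta$ and sets $d_{t+1}=F(\min\{d_t,c_t\},\xi^-_t,\tilde\xi^+_t)$. By monotonicity, $d_{t+1}\le c_{t+1}$.
- **Replace** draws $z_{t+1}$ uniformly from $\mathcal Z$.

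This fits Section 3.1. Every entry of $Q$ is positive, and $P$ samples the signals from their conditional law given $(c_t,c_{t+1})$. The replace action gives Assumption 1 with $D=1$ and $p=1/(K3^K)$.

### 5.2 Why Every Policy Loses

The intuition, made precise in Appendix B.5, is that the tracker is suspect at every age. Until an age of order $T_iM^2$, the values $\theta_i=0$ and $\theta_i=1/M$ cannot be told apart. From age $T_i$ on, the second costs order $1/M$ per step.

At age $T_iM^2=T_{i+1}/M$, the next level takes over. If $\theta_{i+1}=1$, the tracker has by then missed a level-$(i+1)$ rise with probability of order $1/M$. That defect typically cannot be excluded before age $T_{i+1}$. Checking against a new tracker discards everything learned about the old one. These ranges cover all ages up to order $M^{3K-1}$.

## 6 Conclusions

For finite steerable models with observed rewards, blocks whose length does not depend on the switching rates suffice for near-optimal control. Their worst-case length is of order $\varepsilon^{-(3K-1)}$. Identifiability of the context is not needed for the upper bound and does not remove the lower bound. Worst-case guarantees for shorter cold-start blocks must use further structure, such as quantitative observability or a limit on the number of switching speeds.

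# Appendix

## A Discussions and Limitations

**Q1: Does Theorem 2 bound the size of a sliding window?** No. It bounds the time needed from a cold start, and it applies to policies with unlimited memory. A sliding-window policy that runs for much longer may accumulate information in the controlled state.

**Q2: What is sharp?** The exponent of $\varepsilon$ is sharp in the two classes of Corollary 1. We do not optimize the dependence on $N$, $p$ or $K$ in the constants. For state-observed models with exactly $K$ contexts, we prove only the upper bound.

**Q3: What is not covered?** We do not treat continuous spaces or learning the model from data. The controller uses optimal finite-horizon POMDP policies, so we make no claim of computational efficiency.

## B Theory

The *surplus at rate $\gamma$* over a set of steps is the sum of $r_t-\gamma$ over those steps. To run a policy *afresh* is to run it with an empty history and a new seed.

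### B.1 Preliminaries

**Lemma 1.** *(i) For every integrable stopping time $H$ of the context chain, $V_n(c)\le\mathbb E_cH+\mathbb E_cV_n(c_H)$. (ii) $\mathrm{Reg}_{k+n}\le\mathrm{Reg}_k+\mathrm{Reg}_n$.*

*Proof.* Condition on the seed and on everything up to time $H$, including hidden variables. The remainder of a policy is again a policy. So the sum of the next $n$ rewards has conditional mean at most $V_n(c_H)$. Since rewards lie in $[0,1]$, this gives (i).

Taking $H=k$ in the same argument gives $V_{k+n}\le V_k+Q^kV_n$. Now run a minimizer for $\mathrm{Reg}_k$ and then, afresh, one for $\mathrm{Reg}_n$. The law of $c_k$ does not depend on the policy. Hence this earns at least $V_k(c)+Q^kV_n(c)-\mathrm{Reg}_k-\mathrm{Reg}_n$, which proves (ii). ∎

**Lemma 2.** *If $\mathrm{hit}(\{u\})\le h$ for an integer $h$, then $Q$ has a stationary law $\mu$ with*

$$\frac1{4Nh}\sum_{k<4Nh}Q^k(b,c)\ge\frac{\mu(c)}8\qquad\text{for all }b,c.$$

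*Proof.* Let $\tilde Q$ be $Q$ with column $u$ set to zero, and let $\Gamma=\sum_{k\ge0}\tilde Q^k$. Then $\Gamma(b,c)$ is the expected number of visits to $c$ before $H_{\{u\}}$, starting from $b$. In particular $\Gamma(b,b)\le h$. With $\ell=\mathbb E_uH_{\{u\}}$, the cycle formula shows that $\mu=\Gamma(u,\cdot)/\ell$ is stationary.

Let $f_b$ be the probability, starting from $u$, of visiting $b$ at a time in $[0,H_{\{u\}})$. The strong Markov property gives $\Gamma(u,b)=f_b\Gamma(b,b)$ and $\Gamma(u,c)\ge f_b\Gamma(b,c)$. Therefore

$$\sum_{k\ge0}(k+1)\tilde Q^k(u,c)=\sum_b\Gamma(u,b)\Gamma(b,c)\le Nh\,\Gamma(u,c).$$

With $L=2Nh$, Markov's inequality gives $\sum_{k<L}\tilde Q^k(u,c)\ge\Gamma(u,c)/2$.

Start from $b$, and let $X$ count the visits to $u$ in $[0,L)$. Visit number $X+1$ occurs at a time at least $L$. By Wald's identity, its expected time is at most $h+\ell\,\mathbb EX$. Hence $\mathbb EX\ge L/(2\ell)$. Decomposing paths at their last visit to $u$, we get

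$$\sum_{k<2L}Q^k(b,c)\ge\sum_{j<L}Q^j(b,u)\sum_{k<L}\tilde Q^k(u,c)\ge\frac{L\mu(c)}4.$$

Dividing by $2L$ completes the proof. ∎

### B.2 Proof of Proposition 1

Take $\mu$ from Lemma 2 and put $v_n=\sum_c\mu(c)V_n(c)$. Since $V_{k+n}\le V_k+Q^kV_n$, the sequence $v_n$ is subadditive. Define

$$g=\lim_n v_n/n=\inf_n v_n/n.$$

Put $B=5Nh$ and $q=p/(8N)$. Then $eB/q\le\rho$.

**Lemma 3.** *Let $n\ge1$, $\gamma\in[0,1]$ and $\lambda>0$ satisfy $v_n-n\gamma\ge\lambda$ and $\lambda^2\ge n\rho$. Then some policy satisfies, from every $(s,c)$ and for all $x\ge0$,*

$$\Pr\Big(\exists k:\ \sum_{t<k}(r_t-\gamma)<-x\lambda-B\Big)\le e^{-x}.\tag{1}$$

*Proof.* **Step 1: a good moment to join the oracle.** Define a *reference run* as follows. Draw $c_0\sim\mu$, and use an initial state and a deterministic policy attaining $V_n(c_0)$. Its *memory* $\chi_k$ at time $k$ consists of $c_0$ and the history so far. This memory and the later observations determine all later actions. Note that $c_k\sim\mu$ for every $k$.

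Let $Z_k=\sum_{t<k}(r_t-\gamma)$ in this run. Its increments lie in $[-1,1]$, and $\mathbb EZ_n\ge\lambda$. For $k<n$, let $\sigma_k$ be the first $j\in(k,n]$ with $Z_j<Z_k$, or $n$ if there is none. Put $G_k=Z_{\sigma_k}-Z_k$.

For each integer $i$ with $0\le i<Z_n$, let $k_i$ be the last time in $[0,n]$ with $Z_{k_i}\le i$. Then $k_i<n$ and $Z_{k_i}\in(i-1,i]$, so these times are distinct. After $k_i$ the path stays above $i$, which gives $G_{k_i}\ge Z_n-i$.

Let $\varphi(z)=1-e^{-\max\{z,0\}/\lambda}$ and $\Phi(z)=\int_0^z\varphi$. Since $\varphi$ is nonnegative and nondecreasing,

$$\sum_{k<n}\varphi(G_k)\ge\sum_{0\le i<Z_n}\varphi(Z_n-i)\ge\Phi(Z_n).$$

The function $\Phi$ is convex and nondecreasing, and $\Phi(\lambda)=\lambda/e$. By Jensen's inequality, some deterministic $k<n$ satisfies

$$\mathbb E\varphi(G_k)\ge\frac{\lambda}{en}.\tag{2}$$

Fix this $k$.

**Step 2: one trial.** The agent does the following.

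1. It draws $\hat c$ uniformly from the support of $\mu$. It then draws $(\hat s,\hat\chi)$ from the reference law of $(s_k,\chi_k)$ given $c_k=\hat c$.
2. It plays a fixed action for a uniformly random number of steps in $\{0,\dots,4Nh-1\}$. It then runs the steering policy for $\hat s$.
3. It acts as the reference would from memory $\hat\chi$. It stops after $n-k$ steps, or as soon as the surplus in this phase is negative.

By Lemma 2 and stationarity, the context at the end of phase 2 has law at least $\mu/8$. It is independent of the guesses. Conditional on the context path, steering succeeds with probability at least $p$.

Thus, for every $(s,c,\chi)$, the probability that the agent guesses $(s,c,\chi)$ and ends phase 2 at $(s,c)$ is at least

$$q\,\Pr\nolimits_{\rm ref}(s_k=s,\ c_k=c,\ \chi_k=\chi).$$

On that event, the phase 3 surplus $G$ has the conditional law of $G_k$ given $(s,c,\chi)$. Since $\varphi\ge0$, inequality (2) gives $\mathbb E\varphi(G)\ge q\lambda/(en)$.

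Phase 2 lasts at most $B-1$ steps, and the running surplus in phase 3 is at least $-1$. So every partial surplus of the trial is at least $-B$, and its total surplus $X$ satisfies $X\ge\max\{G,0\}-B$. From every initial $(s,c)$ we obtain

$$\mathbb Ee^{-X/\lambda}\le e^{B/\lambda}\big(1-\mathbb E\varphi(G)\big)\le\exp\Big(\frac B\lambda-\frac{q\lambda}{en}\Big)\le1.$$

The last inequality uses $\lambda^2\ge n\rho\ge enB/q$.

**Step 3: repetition.** Repeat the trial afresh forever, and let $S_j$ be the total surplus after $j$ trials. Then $e^{-S_j/\lambda}$ is a nonnegative supermartingale started at $1$. Ville's maximal inequality gives $\Pr(\exists j:S_j<-x\lambda)\le e^{-x}$. Within a trial the surplus is never more than $B$ below its value at the start of that trial. This proves (1). ∎

*Proof of Proposition 1(ii).* If $g<\Delta$, every policy works. Otherwise apply Lemma 3 with $\gamma=g-\Delta$, $n=\lceil\rho/\Delta^2\rceil$ and $\lambda=n\Delta$. The hypotheses hold because $v_n\ge ng$ and $n\Delta^2\ge\rho$. The claim follows from $\lambda\le2\rho/\Delta$ and $B\le\rho/\Delta$.

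*Proof of Proposition 1(i).* The claim is trivial for $n<\rho$, so let $n\ge\rho$. We first show

$$v_n\le ng+\sqrt{n\rho}.\tag{3}$$

Otherwise take $\lambda=\sqrt{n\rho}$ and $\gamma=(v_n-\lambda)/n\in(g,1]$. Integrating (1) gives $v_k\ge k\gamma-\lambda-B$ for every $k$. This contradicts $v_k/k\to g$.

Next, integrating (ii) with $\Delta=\sqrt{\rho/n}$ shows that the numbers

$$V_n(c)-ng+4\sqrt{n\rho}$$

are all nonnegative. By (3), their $\mu$-average is at most $5\sqrt{n\rho}$. Choose $b$ with $\mu(b)\ge1/N$. Then $V_n(b)\le ng+(5N-4)\sqrt{n\rho}$.

By Lemma 2, from any context the chain visits $b$ within $4Nh$ steps with probability at least $1/(8N)$. The mean time to reach $b$ is therefore at most $32N^2h\le\rho\le\sqrt{n\rho}$. Lemma 1(i) now gives (i). ∎

### B.3 Proof of Proposition 2

Let $U$ be $(h,\varepsilon)$-separated, and write $\rho=\rho(h)$ and $m=m(h)$. Every $n\ge m$ is a sum of integers in $[m,2m]$. By Lemma 1(ii), we may assume $m\le n\le2m$. Then $h\le\rho\le\varepsilon^2n$.

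**Auxiliary models.** For $u\in U$, obtain $Q^u$ from $Q$ by redirecting to $u$ every transition into $U$. Let $\mathcal M^u$ be the model with context matrix $Q^u$ and the same $P$. It satisfies Assumption 1 and has $\mathrm{hit}(\{u\})\le h$.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Proposition 1, applied to $\mathcal M^u$, gives a rate $g_u$ and policies $\pi_{u,j}$ for $\Delta=2^{-j}$, $0\le j\le J$. Define

$$\gamma_{u,j}=g_u-2^{-j},\qquad b_j=\big(2(J-j)+1\big)\rho\,2^j.$$

**The policy.** List all pairs $(u,j)$ in nonincreasing order of $\gamma_{u,j}$. For each pair in turn, run $\pi_{u,j}$ afresh. Abandon it when its surplus at rate $\gamma_{u,j}$ falls below $-b_j$. A pair $(u,0)$ is never abandoned, because $\gamma_{u,0}\le0$.

Let $R$ be the total reward in the first $n$ steps. Let $j_u$ be the largest $j$ for which $(u,j)$ is not abandoned during those steps; a pair that is never reached counts as not abandoned.

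Every pair that is used has rate at least $g_u-2^{-j_u}$. A run at accuracy $j$ has surplus at least $-b_j-1$. Moreover,

$$\sum_{j=0}^J(b_j+1)\le\rho\,2^J\sum_{i\ge0}(2i+2)2^{-i}=8\rho\,2^J\le16\varepsilon n.$$

Consequently, on every trajectory and for every $u\in U$,

$$ng_u-R\le n2^{-j_u}+16N\varepsilon n.\tag{4}$$

In $\mathcal M^u$, Proposition 1(ii) shows that $(u,j)$ is abandoned with probability at most $e^{-(J-j)}$. The event $j_u=j<J$ requires $(u,j+1)$ to be abandoned. Hence

$$\mathbb E^{\mathcal M^u}2^{-j_u}\le2^{-J}\Big(1+2\sum_{i\ge0}(2/e)^i\Big)\le9\varepsilon.\tag{5}$$

**The agent in the true model.** Start from any $(s,c)$ and put $H=H_U$. Let $E_u$ be the event that $H\le n$ and that $u$ is the only element of $U$ visited at times $1,\dots,n$. These events are disjoint. By Markov's inequality and separation, the probability that none occurs is at most $h/n+\varepsilon\le2\varepsilon$.

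Every context path $c_0,\dots,c_n$ in $E_u$ is at least as likely under $Q^u$ as under $Q$. Given the path, the two models behave identically. Thus (5) gives $\mathbb E[\mathbf 1_{E_u}2^{-j_u}]\le9\varepsilon$ in the true model. Applying (4) on each $E_u$ yields

$$n\,\mathbb Eg_{c_H}-\mathbb ER\le(9N+16N+2)\varepsilon n\le27N\varepsilon n.\tag{6}$$

**The oracle in the true model.** From context $u$, the true model and $\mathcal M^u$ can be coupled to agree for $n$ steps with probability at least $1-\varepsilon$. Proposition 1(i) therefore gives $V_n(u)\le ng_u+(5N+1)\varepsilon n$. By Lemma 1(i),

$$V_n(c)\le h+\mathbb EV_n(c_H)\le n\,\mathbb Eg_{c_H}+7N\varepsilon n.$$

Together with (6), this gives $V_n(c)-\mathbb ER\le34N\varepsilon n$. ∎

### B.4 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* Write $m=m(h)$. Choose $u\in U$ that violates separation, and put $U'=U\setminus\{u\}$.

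From any context, wait until $U$ is hit. This takes mean time at most $h$. If the chain is then at $u$, begin a *round*: run $2m$ steps and then wait for the next visit to $U$. A round has mean length at most $2m+h$. It visits $U'$ with probability greater than $\varepsilon$, and otherwise it ends at $u$, where a new round begins. Since $h\le m$,

$$\mathrm{hit}(U')\le h+(2m+h)/\varepsilon\le4m/\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Fix $\varepsilon\in(0,1]$, and put $\Lambda=900N^2/p$ and $h_0=\max\{D,\tau\}$. Start with $(U,h)=(U_0,h_0)$. While $U$ is not $(h,\varepsilon)$-separated, remove a context using Proposition 3 and replace $h$ by

$$\lceil4m(h)/\varepsilon\rceil\le\Lambda h/\varepsilon^3.$$

A singleton with $\mathrm{hit}(U)\le h$ is separated, so there are at most $K-1$ removals. At termination,

$$m(h)\le\Lambda h/\varepsilon^2\le h_0\Lambda^K\varepsilon^{-(3K-1)}.$$

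Proposition 2 then gives $\mathrm{Reg}_n\le34N\varepsilon n$ whenever $n\ge h_0\Lambda^K\varepsilon^{-(3K-1)}$.

Given $n$, take $\varepsilon=(h_0\Lambda^K/n)^{1/(3K-1)}$. If this exceeds $1$, the bound $\mathrm{Reg}_n\le34N\varepsilon n$ is trivial. Finally, $\Lambda^{K/(3K-1)}\le\Lambda^{1/2}=30N/\sqrt p$, and $34\cdot30=1020$. ∎

### B.5 Proof of Theorem 2

**Part (a).** Use the model of Section 5.1. Extend the signals to negative times, so that the context is stationary. Let $z_0$ be uniform and independent of the signals. Put

$$\omega=48^{-(K-1)},\qquad\eta=\frac{\omega}{72K},\qquad L_i=\eta T_iM^2.$$

Then $\kappa_K=\omega\eta/(12K)\le2\eta$, so the horizons in the theorem satisfy $n\le L_{K-1}$. Fix such an $n$ and any policy. Below, $\theta$ always denotes the parameter of the tracker in use at time $t$.

**Step 1: the loss.** Every reward satisfies $r_t\le r_t^*:=(c_t+\xi^+_{0,t})/K$. Equality holds throughout if one starts with $\theta=0$ and $d_0=K-1$ and always stays. Hence $V_n(c)=\mathbb E_c\sum_{t<n}r_t^*$. The worst-case regret of our policy is therefore at least

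$$\mathbb E\sum_{t<n}(r_t^*-r_t)\ge\frac1K\sum_{t<n}\mathbb E\Big[\frac{\theta_0}2+\mathbf 1\{c_t>d_t\}\Big].\tag{7}$$

**Step 2: what the agent can know.** A *life* starts at time $0$ and after each replace action. Let $A_t$ be the age of the current life, so that it began at time $t-A_t$. Let $\mathcal F_t$ be generated by:

- the agent's seed and $A_t$;
- all variables from steps before the current life;
- the values of $c$ and $d$ at the start of that life;
- the signals $\xi^-$ and $\tilde\xi^+$ at steps $t-A_t,\dots,t-1$.

The agent's history and $\min\{d_t,c_t\}$ are $\mathcal F_t$-measurable. The decisions to continue the life are functions of the data listed, so they carry no further information about $\theta$ or about missed rises. Bayes' rule gives two facts.

**(F1)** Given $\mathcal F_t$, the law of $\theta_i$ on $\{0,1/M,1\}$ is proportional to the likelihood of the life's values of $\tilde\xi^+_i$. Given $\theta$, those values are i.i.d. Bernoulli$((1-\theta_i)/T_i)$.

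**(F2)** Given $\mathcal F_t$ and $\theta$, the past steps of the life with $\tilde\xi^+_i=0$ independently contain a missed level-$i$ rise. Each does so with probability at least $\theta_i/T_i$.

**Step 3: small defects are rarely excluded early.** Define

$$B_{t,i}=\big\{A_t\le L_i,\ \Pr(\theta_i=0\mid\mathcal F_t)>2/3\big\}.$$

Then $\Pr(B_{t,i})\le\frac32\Pr(B_{t,i},\ \theta_i=0)$.

Within a life, let $W_k$ be the likelihood ratio of $\theta_i=1/M$ to $\theta_i=0$ at age $k$. By (F1), $B_{t,i}$ implies $W_{A_t}<1/2$. A life can therefore contain such times only if $W$ falls below $1/2$. Since $W_0=1$, it contains at most $L_i$ of them.

Condition on everything up to the start of a life, including its parameter $\theta$, and suppose $\theta_i=0$. Then $W$ is a martingale with mean $1$. Each increment of $-\log W$ has conditional mean

$$I_i=\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac1{T_i}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1-1/M}{T_i}\big)\Big)\le\frac4{T_iM^2}.$$

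Here we used $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$.

Let $\sigma$ be the first age at which $W<1/2$, the agent chooses to replace, or time $n$ is reached. This is a bounded stopping time. The function $\psi(w)=w-1-\log w$ is nonnegative, and it exceeds $1/6$ for $w<1/2$. Optional stopping gives

$$\Pr(W_\sigma<1/2)\le6\,\mathbb E\psi(W_\sigma)=6I_i\,\mathbb E\sigma.$$

The values of $\sigma$ over all lives sum to at most $n$. It follows that

$$\sum_{t<n}\Pr(B_{t,i})\le\tfrac32L_i\cdot6I_in\le36\eta n,$$

and therefore

$$\sum_{t<n}\Pr\Big(\bigcup_iB_{t,i}\Big)\le\frac{\omega n}2.\tag{8}$$

**Step 4: quiet times are common.** Let $E_t\in\mathcal F_t$ be the event that both of the following hold:

- $\min\{d_t,c_t\}=0$;
- for every $i\ge1$, the signals $\xi^-_i$ and $\tilde\xi^+_i$ vanish in the last $\min\{A_t,T_i\}$ steps.

We claim that $\Pr(E_t)\ge\omega$. For each $i\ge1$, consider the event that the last $T_i$ steps contain no level-$i$ rise or fall, and that the latest earlier step with a level-$i$ signal has a fall but no rise at that level. Its probability is

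$$(1-1/T_i)^{2T_i}\cdot\frac{1-1/T_i}{2-1/T_i}\ge\frac1{16}\cdot\frac13.$$

These $K-1$ events are independent. Together they force $c_t=0$, because $c_t=i\ge1$ requires a level-$i$ rise with no later level-$i$ fall. So their intersection is contained in $E_t$, which proves the claim.

**Step 5: loss at every age.** Work on $E_t\setminus\bigcup_iB_{t,i}$, and put

$$\ell_t=\mathbb E\big[\theta_0/2+\mathbf 1\{c_t>d_t\}\mid\mathcal F_t\big].$$

Let $i$ be the least index with $A_t\le L_i$. It exists because $A_t<n\le L_{K-1}$. Since $B_{t,i}$ fails,

$$\mathbb E[\theta_i\mid\mathcal F_t]\ge\frac1{3M}.\tag{9}$$

If $i=0$, this gives $\ell_t\ge1/(6M)$.

Suppose $i\ge1$. Then $A_t>L_{i-1}=\eta T_i/M$. In particular $A_t\ge1$, so $d_t\le c_t$, and $E_t$ gives $d_t=0$.

Let $k=\min\{A_t,T_i\}$. The last $k$ steps contain no fall at any level $j\ge i$, and $\tilde\xi^+_i$ vanishes on them. A missed level-$i$ rise in any of these steps forces $c_t\ge i>d_t$. By (F2),

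$$\ell_t\ge\mathbb E\big[1-(1-\theta_i/T_i)^k\mid\mathcal F_t\big]\ge\frac k{2T_i}\,\mathbb E[\theta_i\mid\mathcal F_t].$$

There are two cases.

- If $A_t\ge T_i$, then $k=T_i$, and (9) gives $\ell_t\ge1/(6M)$.
- If $A_t<T_i$, then $\tilde\xi^+_i$ has vanished throughout the life. By (F1), $\theta_i=1$ is the most likely value, so it has probability at least $1/3$. Thus $\ell_t\ge A_t/(6T_i)\ge\eta/(6M)$.

In all cases $\ell_t\ge\eta/(6M)$. By Step 4 and (8), the expected number of times $t<n$ to which this applies is at least $\omega n/2$. The right side of (7) is therefore at least

$$\frac1K\cdot\frac{\omega n}2\cdot\frac\eta{6M}=\kappa_K\frac nM.$$

This proves (a).

**Part (b).** We make the state observable by masking it with fast context noise. Identify $\mathcal Z$ with a cyclic group, and let the masks $w_t$ be i.i.d. uniform on it. Let $\xi_t$ collect the rises and falls at levels $i\ge1$. The new context and the observed state are

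$$\bar c_t=(c_{t-1},\xi_{t-1},w_{t-1},w_t),\qquad s_t=z_t+w_t.$$

The chain $\bar c_t$ is autonomous and has $K4^{K-1}|\mathcal Z|^2\le K^336^K$ values. The actions are as follows.

- **Stay** decodes $z_t=s_t-w_t$, updates it as before, and outputs $s_{t+1}=z_{t+1}+w_{t+1}$. This uses only $s_t$, $\bar c_{t+1}$ and independent noise.
- **Jump to $s^*$**, one action for each $s^*\in\mathcal Z$, sets $s_{t+1}=s^*$.

The reward is as before. It depends only on $(s_t,\bar c_t)$ and independent noise, because $\bar c_t$ determines $c_t$ and $w_t$, and level-$0$ rises do not affect $F$. So the model is state-observed. The jumps give Assumption 1 with $D=p=1$.

Let $U_0$ consist of the $K$ contexts with no signals and both masks zero. From any context, the chain is in $U_0$ two steps later with probability at least $4^{-(K-1)}|\mathcal Z|^{-2}$. Hence $\mathrm{hit}(U_0)\le2\cdot4^{K-1}|\mathcal Z|^2\le K^336^K$.

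Fix $s_0$ and let $\bar c_0$ be stationary. Then $z_0=s_0-w_0$ is uniform and independent of the signals. After a jump, the fresh mask makes $z_{t+1}$ uniform and independent of the past and of all signals, exactly as after a replace action. After a stay, the fresh mask makes $s_{t+1}$ uniform and independent of $z_{t+1}$, of the past and of all signals.

Any policy can therefore be simulated in the model of part (a), with the same reward law, by generating the observed states privately. The oracle knows $w_0$, so it can choose $s_0$ to make $z_0=(0,K-1)$ and earn $r_t^*$ at every step. The bound of part (a) carries over.

**The long-run benchmark.** In both models, the stationary average of $V_n/n$ equals $\mathbb Er_0^*$ for every $n$. Theorem 1 gives $\mathrm{Reg}_n/n\to0$. Corollary 2, whose proof does not use Theorem 2, then gives $g^*=\mathbb Er_0^*$. So the left side of (7) equals $ng^*-\mathbb E\sum_{t<n}r_t$. ∎

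### B.6 Proofs of the Corollaries

*Corollary 1.* The upper bound is Theorem 1. For the lower bound and small $\varepsilon$, let $M$ be the largest integer strictly below $\kappa_K/\varepsilon$. Theorem 2 gives $n^*(\varepsilon)>\kappa_KM^{3K-1}$. A model that is steerable in one step is steerable in any $D\ge1$ steps, so these models belong to the stated classes. ∎

*Corollary 2.* Under any policy, the rewards at steps $k,\dots,k+n-1$ have expected sum at most $\beta Q^kV_n$. Summing over $k<L$ gives

$$n\,\mathbb E\sum_{t<L}r_t\le\sum_{k<L}\beta Q^kV_n+n^2.$$

This proves the upper bound.

For the lower bound, wait a uniformly random number of steps in $\{0,\dots,n-1\}$. Then repeat a minimizer for $\mathrm{Reg}_n$ afresh. A block starts at each time $k$ with probability $1/n$, independently of the contexts. The expected reward in the first $L$ steps is therefore at least

$$\frac1n\sum_{k\le L-n}\big(\beta Q^kV_n-\mathrm{Reg}_n\big).$$

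Divide by $L$ and let $L\to\infty$.

For rational data, $\bar\beta$ and $V_n$ are computable exactly. Theorem 1 with $K=N$ and $\tau=1$ supplies a horizon that does not depend on $Q$. ∎

*Corollary 3.* Fix $\varepsilon\in(0,1]$. If $2m(D)\delta\le\varepsilon$, then $\mathcal C$ is $(D,\varepsilon)$-separated. Otherwise, under $Q$,

$$\mathrm{hit}(\{u\})\le\tau/\delta\le h:=\lceil2\tau m(D)/\varepsilon\rceil,$$

so $\{u\}$ is $(h,\varepsilon)$-separated. In either case, Proposition 2 gives $\mathrm{Reg}_n\le34N\varepsilon n$ for all $n\ge m(h)=O(\varepsilon^{-5})$. Rescaling $\varepsilon$ proves the upper bound.

The model of Theorem 2(a) with $K=2$ has the required form. Take $\delta=1/T_1$, $Q_1(0,1)=1$, $Q_1(1,0)=1-\delta$, $u=1$ and $\tau=2$. Its exponent is $3\cdot2-1=5$. ∎
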